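\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\RA}{R_{\mathcal{A}}}
\newcommand{\RS}{\mathcal{R}_{\mathsf{Sys}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\st}[2]{\stackrel{\mathrm{(#1)}}{#2}}

\begin{document}
\title{Affine Encoders under Linear Side-Channel Attacks on the Shannon Cipher System: The Random-Coding Threshold and the Rate--Distance Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

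\begin{abstract}
In a model of Oohama and Santoso, a one-time pad is followed by an affine encoder, and an adversary stores a rate-limited description of a noisy observation of the key. We treat this model with the adversary knowing the encoder before she decides what to store, as its definitions require. We consider memoryless sources having no constant nonzero linear functional, and linear side channels, which include the erasure (random probing) channel. For every encoder, storing one parity of the key is an optimal attack up to a factor $O(n)$ in the leakage, even among attacks with quantum memory. This gives the exact secrecy exponent and storage threshold of random affine encoders, and shows that no affine encoder tolerates more than twice that storage rate. For erasure channels we obtain three further conclusions. The one helper region stated by Oohama and Santoso is in general not achievable by a fixed affine encoder. Over large fields of prime square order, algebraic geometry codes are asymptotically optimal and tolerate strictly more storage than random encoders. At small redundancy, the best possible gain over random encoders equals the best possible gain of linear codes over the Gilbert--Varshamov distance.
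\end{abstract}

\section{Introduction}

A source $X^n$ is encrypted as $X^n+K^n$ with a uniform key $K^n$. An adversary observes $K^n$ through a memoryless side channel and can keep $n\RA$ nats about the observation $Z^n$. Oohama and Santoso \cite{OS} proposed to protect such a system without touching the key: the ciphertext is compressed by an affine map before transmission. Building on Watanabe and Oohama \cite{WO}, they stated that one affine map of rate $R>H(X)$ is reliable and secure against all such adversaries whenever $(\RA,R)$ lies outside the one helper region of Ahlswede, K\"orner and Wyner \cite{AK,Wy}. The method was later applied to two encrypted sources \cite{SO}.

The random coding argument in \cite{OS} averages over the encoder for one fixed storage function. The encoder selected in \cite[Lemma 8]{OS} therefore depends on that function. The argument is sound if a fresh public matrix is drawn after the adversary has filled her memory. It does not cover a device with a fixed, published matrix, which is the situation described by the definitions of \cite{OS}. How much storage can such a device tolerate?

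We study this question for \emph{linear} side channels, which reveal a random subspace of linear functionals of each key symbol. The basic example reveals each symbol with probability $\alpha$ and erases it otherwise. This is the random probing model of \cite{DDF}. We assume that no nonzero linear functional of the source is constant. Our results are as follows.
\begin{itemize}
\item For every fixed encoder, the largest leakage equals, within a factor $O(n)$, the value of a covering problem for its parity checks. The same holds for quantum storage (Theorem \ref{th:one}).
\item For the random affine encoders of \cite{OS} we find the exact secrecy exponent and the exact storage threshold in single-letter form (Theorem \ref{th:random}). No affine encoder exceeds twice this threshold (Theorem \ref{th:conv}).
\item For erasure channels over large fields of prime square order, we determine the largest tolerable storage rate up to $O(q^{-1/2})$. Algebraic geometry codes attain it to this accuracy and random encoders do not (Theorem \ref{th:ag}).
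\item Closing the factor two is equivalent, in two precise asymptotic senses, to the rate--distance problem for linear codes (Theorem \ref{th:equiv}).
\end{itemize}
Thus the first-order region of this system is governed by minimum distance, although the source and the channel are memoryless and only vanishing error and leakage are required.

The difference from the one helper region is large. Take bytes as symbols, $\alpha=1/2$ and $H(X)=5$ bits. Theorem 1 of \cite{OS} would allow every $\RA$ below $3$ bits. We show that the supremum for affine encoders lies between $0.42$ and $0.55$ bits.

Several earlier ideas are used. With unlimited storage, leakage through erasures is governed by the supports of codewords, as shown by Ozarow and Wyner \cite{OW} and Wei \cite{Wei}. With limited storage, the closest tool is small-bias masking, due to Dodis and Smith \cite{DS} and, for quantum adversaries, to Fehr and Schaffner \cite{FS}. For an erasure channel and parity checks of relative distance $d$, that method gives security for $\RA<d\log(1/\alpha)$. Lemma \ref{lem:fourier} below is a version of its Fourier step. A preliminary greedy step makes the bound tight. The idea of conditioning on the first satisfied term of a list, used for Theorem \ref{th:equiv}, is taken from Lovett, Wu and Zhang \cite{LWZ}. Litsyn and Tsfasman \cite{LT} showed that algebraic geometry codes can improve error exponents; here they enlarge a rate region. Code-dependent leakage has also been studied for linear secret sharing \cite{BDIR,DLM}, where each share is compressed separately. Our adversary compresses her whole observation jointly.

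\section{Problem Formulation}

\subsection{Preliminaries}

Let $\F$ be the field with $q$ elements and let $\X=\F^b$. The setting of \cite{OS} is $b=1$. We write $\ip{\cdot}{\cdot}$ for the standard $\F$-bilinear form on $\X$ or $\X^n$. Logarithms are natural, $h$ is the binary entropy function, and $a_n\doteq a_n'$ means $\log(a_n/a_n')=o(n)$.

Let $g_q:[0,\log q]\to[0,1-1/q]$ be the inverse of $x\mapsto h(x)+x\log(q-1)$. It satisfies $g_q(\delta)\sim\delta/\log(1/\delta)$ as $\delta\to0$. For $0\le x\le1$ put
\[
t_\alpha(x):=h(\alpha x)-\alpha h(x).
\]
For $0<\alpha<1$ we have $t_\alpha'(x)=\alpha\log\frac{1-\alpha x}{\alpha(1-x)}$. Hence $t_\alpha$ is strictly increasing, and
\begin{equation}\label{eq:t}
t_\alpha(x)\ge\alpha x\log(1/\alpha),\qquad t_\alpha(x)\sim\alpha x\log(1/\alpha)\quad(x\to0).
\end{equation}

\subsection{Basic System Description}

The source $X^n$ is i.i.d.\ on $\X$ with law $p_X$. The key $K^n$ is uniform on $\X^n$ and independent of $X^n$. Throughout the paper we assume
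\begin{equation}\label{eq:mu}
\mu_X:=\min_{c\in\X\setminus\{0\}}H(\ip{c}{X})>0 .
\end{equation}
For $b=1$ this only says $H(X)>0$. The redundancy of the source is $\delta_X:=\log|\X|-H(X)$.

\begin{definition}
A \emph{linear side channel} is given by a law $p_L$ on the subspaces of $\X$, with support $\mathcal L$. Its outputs are $Z_t=(L_t,K_t+L_t^\perp)$, where $L_1,\dots,L_n$ are i.i.d.\ with law $p_L$ and independent of $(X^n,K^n)$.
\end{definition}

Thus $Z_t$ reveals $L_t$ and the values $\ip{c}{K_t}$ for $c\in L_t$. We put
\[
\delta_0:=\E\log|L|=I(K;Z),\qquad \delta_1:=\log\Big|\bigcup_{l\in\mathcal L}l\Big|\ge\delta_0 .
\]
Two examples will be used.
\begin{itemize}
\item \emph{Erasure channel:} $b=1$, and $L=\F$ with probability $\alpha\in(0,1)$ and $L=\{0\}$ otherwise. Here $\delta_0=\alpha\log q$ and $\delta_1=\log q$. We write $B_t=1$ if $L_t=\F$ and $B_t=0$ otherwise.
\item \emph{Evaluation channel:} $b\ge2$, and $L$ is spanned by $(1,\xi)$ with $\xi$ uniform on $\F^{b-1}$. The key symbol is read as an affine function, and its value at a random point leaks. Here $\delta_0=\log q$.
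\end{itemize}

\subsection{Affine Encoders, Reliability and Security}

An affine encoder is given by a $bn\times m$ matrix $A$ over $\F$ and a constant vector. The constant is public and plays no role, so we drop it. The transmitted word is $\widetilde C=(X^n+K^n)A$. The receiver subtracts $K^nA$ and estimates $X^n$ from $X^nA$. Let
\[
\C:=\{Au:u\in\F^m\}\subseteq\X^n,\qquad r(A):=\frac1n\log\frac{|\X|^n}{|\C|}.
\]
The vectors $v\in\C$ are the \emph{parity checks} of the encoder: $kA$ determines $\ip{v}{k}$ exactly for these $v$. We call $r(A)$ the redundancy of the encoder.

The adversary knows $A$. With memory size $M$, she chooses a map $f$ into $\{1,\dots,M\}$ and stores $Q=f(Z^n)$. Afterwards she sees $\widetilde C$. Put
\[
\Delta(A,M):=\max_f I(X^n;\widetilde C,Q).
\]
Let $\Delta_{\rm q}(A,M)\ge\Delta(A,M)$ be the corresponding supremum when $Q$ is an $M$-dimensional quantum system prepared in an arbitrary state $\rho_{Z^n}$. The adversary keeps no other system. Write $M_n:=\lfloor\e^{n\RA}\rfloor$. A sequence $\{A_n\}$ is \emph{secure under $\RA$} if $\Delta(A_n,M_n)\to0$.

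\begin{definition}
The reliable and secure rate region $\RS$ consists of the pairs $(\RA,R)$ of nonnegative numbers for which some sequence of affine encoders, with suitable decoders, has $\limsup(m/n)\log q\le R$, has vanishing error probability, and is secure under $\RA$.
\end{definition}

The definition in \cite{OS} also gives the adversary a slack in her rate. This can only shrink the region, so our outer bounds apply to it as well.

\begin{definition}
The \emph{storage threshold} $S(\delta)$ is the supremum of the $\RA\ge0$ under which some sequence with $r(A_n)\le\delta$ for all large $n$ is secure. Reliability is not required in this definition.
\end{definition}

If $\delta_X>\delta_0$, then $H(X)<H(K|Z)$ and ordinary privacy amplification defeats even unlimited storage. We therefore concentrate on redundancies in $(0,\delta_0)$.

\section{Main Results}

Call $v\in\X^n$ \emph{exposed} if $v_t\in L_t$ for every $t$. In that case $Z^n$ determines $\ip{v}{K^n}$. Define
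\[
\gamma(A,M):=\max_{\mathcal F\subseteq\C\setminus\{0\},\ |\mathcal F|\le M}\Pr[\text{some }v\in\mathcal F\text{ is exposed}].
\]

\begin{theorem}\label{th:one}
For every linear side channel, every $n$, every $A$ and every $M>q$,
\[
\frac{\mu_X}{2q}\,\gamma(A,M)\le\Delta(A,M)\le\Delta_{\rm q}(A,M)\le(1+n\log|\X|)\,\gamma(A,M).
\]
\end{theorem}

The attack behind the lower bound fixes a list of parity checks and stores the name and the value of one that is exposed.

We next define two single-letter functions. The first is
\begin{equation}\label{eq:T}
T(\delta):=\min\{I(V;L):\ L\sim p_L,\ V\in L\text{ a.s.},\ H(V|L)\ge\delta\},
\end{equation}
with $T(\delta)=\infty$ for $\delta>\delta_0$. The auxiliary variable $V$ is a linear functional of the key symbol, whereas the auxiliary variable of the one helper region is a description of that symbol. The second function is
\begin{equation}\label{eq:F}
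F(\RA,\delta):=\min_{P:\,H_P(V)\ge\delta}\Big\{D(P_L\|p_L)+\max\big[0,\ I_P(V;L)-\RA,\ \delta-H_P(V|L)\big]\Big\},
\end{equation}
where $P$ ranges over the laws on $\Omega:=\{(v,l):v\in l\in\mathcal L\}$.

\begin{property}\label{pr}
\mbox{}
\begin{itemize}
\item[a)] $T$ is finite, convex and nondecreasing on $[0,\delta_0]$, and hence continuous on $(0,\delta_0)$.
\item[b)] For $0<\delta<\delta_1$, $F(\RA,\delta)$ is finite. It is positive if and only if $\RA<T(\delta)$.
\item[c)] For the erasure channel, $T(\delta)=t_\alpha(g_q(\delta/\alpha))$ on $[0,\delta_0]$.
\item[d)] If $\delta_0>0$, then $T(\delta)=O(\delta/\log(1/\delta))$ as $\delta\to0$.
\end{itemize}
\end{property}

The proof is in Appendix \ref{app:pr}. The next theorem gives the exact performance of the construction in \cite{OS} against an adversary who sees the matrix.

\begin{theorem}\label{th:random}
Fix a linear side channel, $0<\delta<\delta_1$ and $\RA>0$. Let $R=\log|\X|-\delta$ and $m=\lfloor nR/\log q\rfloor$, and let $A$ be uniformly distributed.
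\begin{itemize}
\item[a)] Both $-\frac1n\log\Delta(A,M_n)$ and $-\frac1n\log\Delta_{\rm q}(A,M_n)$ converge in probability to $F(\RA,\delta)$.
\item[b)] If $\delta<\delta_0$ and $\RA>T(\delta)$, then $\Delta(A,M_n)\ge\mu_X/(4q)$ with probability tending to one.
\end{itemize}
\end{theorem}

The following bounds concern all affine encoders.

\begin{theorem}\label{th:conv}
For every linear side channel and $0<\delta<\delta_0$,
\[
T(\delta)\le S(\delta)\le2T(\delta).
\]
For the erasure channel we also have $S(\delta)\le t_\alpha\big(\delta/(\alpha\log q)\big)$.
\end{theorem}

\begin{corollary}\label{cor}
For a linear side channel and $0<\delta_X<\delta_0$,
\[
\{R>H(X),\ \RA<T(\delta_X)\}\subseteq\RS\subseteq\{R\ge H(X),\ \RA\le2T(\delta_X)\}.
\]
For the erasure channel, every point of $\RS$ also satisfies $\RA\le t_\alpha\big(\delta_X/(\alpha\log q)\big)$.
\end{corollary}

Every point of the one helper region has $\RA+R\ge\log|\X|$. The region stated in \cite[Theorem 1]{OS} therefore contains $(\RA,H(X))$ for all $\RA<\delta_X$. By Corollary \ref{cor} and Property \ref{pr} d), that statement fails for every erasure channel once $\delta_X>0$ is small. In the example of the introduction, $T(\delta_X)>t_{1/2}(0.63)>0.42$ bits, and the last bound of the corollary is $t_{1/2}(3/4)<0.55$ bits.

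The inner bound of Corollary \ref{cor} is not tight in general.

\begin{theorem}\label{th:ag}
Consider the erasure channel, with $q$ the square of a prime. Put
\[
\epsilon_q:=\frac{2\log q}{\sqrt q-1}+\log\frac q{q-1}.
\]
If $\epsilon_q<\delta_X<\alpha\log q$, then $\RS$ contains every pair with
\[
R>H(X)+\epsilon_q,\qquad \RA<t_\alpha\Big(\frac{\delta_X-\epsilon_q}{\alpha\log q}\Big).
\]
In particular, fix $\alpha,y\in(0,1)$, and let $q\to\infty$ through squares of primes, with $\delta_X=y\alpha\log q$. Then
\begin{align*}
\sup\{\RA:(\RA,R)\in\RS\text{ for some }R\}&=t_\alpha(y)-O(q^{-1/2}),\\
T(\delta_X)&=t_\alpha(y)-\frac{t_\alpha'(y)h(y)+o(1)}{\log q}.
\end{align*}
For all large such $q$, the first quantity strictly exceeds the second.
\end{theorem}

To describe the remaining gap, let $d_q(n,\delta)$ be the largest minimum distance of a linear code in $\F^n$ of codimension at most $n\delta/\log q$. The rate--distance function of linear codes, written in terms of the redundancy, is
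\[
d_q(\delta):=\liminf_{n\to\infty}d_q(n,\delta)/n,\qquad 0<\delta<\log q .
\]
The Gilbert--Varshamov and Hamming bounds state that $g_q\le d_q\le2g_q$. To our knowledge it is open whether $d_2=g_2$, and even whether $d_2(\delta)/g_2(\delta)\to1$ as $\delta\to0$.

\begin{theorem}\label{th:equiv}
\mbox{}
\begin{itemize}
\item[a)] For the erasure channel with any fixed $q$ and $\alpha$,
\[
\limsup_{\delta\to0}\frac{S(\delta)}{T(\delta)}=\limsup_{\delta\to0}\frac{d_q(\delta)}{g_q(\delta)},
\]
and the same identity holds with $\liminf$ on both sides.
\item[b)] If $d_q(\delta)>g_q(\delta)$ for some $0<\delta<\log q$, then $S(\delta)>T(\delta)$ for all erasure channels with $\alpha$ close enough to $1$.
\item[c)] For the evaluation channel and every $0<\delta<\log q$,
\[
\Big|\frac{S(\delta)}{b\log q}-d_q(\delta)\Big|\le\frac1b .
\]
\end{itemize}
\end{theorem}

By a), the leading term of $S$ for a single binary erasure channel already decides the Gilbert--Varshamov problem for linear codes at high rate. By c), a formula for $S$ valid for all linear side channels would determine $d_q$ at every rate.

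\begin{remark}
Each of our achievability proofs makes $\gamma$ exponentially small. Hence Theorems \ref{th:conv}--\ref{th:equiv} and Corollary \ref{cor} also hold when security is defined with $\Delta_{\rm q}$.
\end{remark}

\begin{remark}
For an arbitrary finite side channel $W$, let $L(z)$ be the subspace of those $c$ for which $\ip{c}{k}$ is constant on $\{k:W(z|k)>0\}$. The proof of $S\le2T$ uses only that the $L_t$ are i.i.d.\ and that the adversary can evaluate exposed parity checks. That bound therefore holds for $W$, with $p_L$ the law of $L(Z)$ and $\delta_0=\E\log|L(Z)|$. It says nothing when $L(Z)$ is always trivial, as for a noisy binary symmetric channel. We do not treat that case, nor the weaker criterion $\Delta=o(n)$.
\end{remark}

\section{Proofs of the Results}

\subsection{Leakage of a Fixed Encoder}

In this subsection we prove Theorem \ref{th:one}. Put $\widetilde K=K^nA$. If $\C=\{0\}$, all quantities in the theorem vanish, so assume $\C\neq\{0\}$.

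\begin{lemma}\label{lem:greedy}
There is an event $\mathcal E$, determined by $L^n$, such that $\Pr[\mathcal E]\le\gamma(A,M)$ and
\[
\Pr[v\text{ is exposed},\ \mathcal E^{\rm c}]\le\Pr[\mathcal E]/M\qquad\text{for all }v\in\C\setminus\{0\}.
\]
\end{lemma}

\begin{IEEEproof}
Choose $v^{(1)},\dots,v^{(M)}\in\C\setminus\{0\}$ in turn, allowing repetitions. At step $j$, maximize the probability $\pi_j$ that $v^{(j)}$ is exposed while no earlier choice is. Let $\mathcal E$ be the event that some $v^{(j)}$ is exposed. Then $\Pr[\mathcal E]=\sum_j\pi_j\le\gamma(A,M)$. Any $v$ was a candidate at every step, so $\Pr[v\text{ is exposed},\mathcal E^{\rm c}]\le\pi_j$ for every $j$. Averaging over $j$ proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:fourier}
Let $L^n$ have an arbitrary law and be independent of $K^n$. Suppose each $v\in\C\setminus\{0\}$ is exposed with probability at most $\lambda$. Then $I(\widetilde K;Q)\le\lambda M$ for every $M$-dimensional quantum memory.
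\end{lemma}

\begin{IEEEproof}
Write $\rho(l,k)$ for the stored state when $(L^n,K^n)=(l,k)$. Put $\sigma=\E\rho(L^n,K^n)$ and $\sigma_y=\E[\rho(L^n,K^n)|\widetilde K=y]$. We may restrict the memory to the support of $\sigma$. Relative entropy is at most the Petz--R\'enyi divergence of order two \cite{Tom}. With $\|\cdot\|$ the Hilbert--Schmidt norm, this gives
\begin{equation}\label{eq:chi}
D(\sigma_y\|\sigma)\le\log\tr\sigma_y^2\sigma^{-1}\le\tr\sigma_y^2\sigma^{-1}-1=\|(\sigma_y-\sigma)\sigma^{-1/2}\|^2 .
\end{equation}
Fix a nontrivial additive character $\omega$ of $\F$ and expand
\[
\rho(l,k)\sigma^{-1/2}=\sum_{v\in\X^n}G_l(v)\,\omega(\ip vk).
\]
The left side is invariant under translation of $k$ by $l_1^\perp\times\dots\times l_n^\perp$. Hence $G_l(v)=0$ unless $l$ exposes $v$. Conditioning on $\widetilde K$ averages over a coset of $\C^\perp$, which keeps exactly the terms with $v\in\C$. Therefore
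\begin{align*}
I(\widetilde K;Q)&\st{a}{\le}\sum_{v\in\C\setminus\{0\}}\|\E G_{L^n}(v)\|^2
\st{b}{\le}\lambda\sum_{v\in\X^n}\E\|G_{L^n}(v)\|^2\\
&\st{c}{=}\lambda\,\E\tr\rho(L^n,K^n)^2\sigma^{-1}
\st{d}{\le}\lambda\tr\sigma\sigma^{-1}\le\lambda M .
\end{align*}
Step (a) uses \eqref{eq:chi} and Parseval's identity. Step (b) is the Cauchy--Schwarz inequality on the event that $v$ is exposed. Step (c) is Parseval's identity again, and step (d) uses $\rho^2\le\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:one}]
The variable $\widetilde K$ is uniform on the row space of $A$, and $\widetilde C$ lies in that space. Since $X^n$ is independent of $(K^n,Q)$,
\[
I(X^n;\widetilde C,Q)=H(\widetilde C|Q)-H(\widetilde K|Q)\le I(\widetilde K;Q).
\]
Take $\mathcal E$ from Lemma \ref{lem:greedy} and put $s=\Pr[\mathcal E]$. This event is independent of $K^n$. If $s<1$, Lemma \ref{lem:fourier} applies conditionally on $\mathcal E^{\rm c}$ with $\lambda=s/((1-s)M)$. Hence
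\[
I(\widetilde K;Q)\le I(\widetilde K;Q|1_{\mathcal E})\le s\,n\log|\X|+s .
\]
This also holds if $s=1$. As $s\le\gamma(A,M)$, the upper bound follows.

For the lower bound let $M'=\lfloor(M-1)/q\rfloor\ge M/(2q)$. Keeping a random $M'$-subset of an optimal list, if that list is longer than $M'$, shows $\gamma(A,M')\ge\gamma(A,M)/(2q)$. Take an optimal list of size at most $M'$. The adversary stores the index of its first exposed member $v$ together with $\ip v{K^n}$, or a special symbol if there is none. This needs at most $qM'+1\le M$ values. In the first case she can compute $\ip v{X^n}$ from $\widetilde C$. This variable is a sum of independent terms, one of which has entropy at least $\mu_X$. Since $X^n$ is independent of $Q$, we get $I(X^n;\widetilde C|Q)\ge\mu_X\gamma(A,M')$.
\end{IEEEproof}

\subsection{Random Coding Arguments}

We use the standard estimates for types \cite{CK}. If $u,u'\in\F^m$ are linearly independent, then $Au$ and $Au'$ are independent and uniform on $\X^n$. Below, $\U$ denotes a fixed set of pairwise linearly independent vectors of $\F^m$. Its size can be any integer up to $(q^m-1)/(q-1)\doteq|\X|^n\e^{-n\delta}$. The phrase ``with high probability'' refers to the choice of $A$.

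\begin{IEEEproof}[Proof of Theorem \ref{th:random} a)]
By Theorem \ref{th:one} it suffices to find the exponent of $\gamma(A,M_n)$.

\emph{Upper bound on $\gamma$.} The expected number of nonzero words of $\C$ of type $P_V$ is at most $\e^{n(H(P_V)-\delta)}$. Put $c_n=(n+1)^{|\X|+1}$. By Markov's inequality, with high probability this number is at most $c_n\e^{n(H(P_V)-\delta)}$ for all types simultaneously. In particular, only types with $H(P_V)\ge\delta-\frac1n\log c_n$ occur.

Fix such an $A$, a list $\mathcal F$ of at most $M_n$ words, and a joint type $P$ on $\Omega$. For a fixed $v$ of type $P_V$, the pair $(v,L^n)$ has type $P$ with probability at most $\e^{-n[D(P_L\|p_L)+I_P(V;L)]}$. Also, $L^n$ has type $P_L$ with probability at most $\e^{-nD(P_L\|p_L)}$. So the probability that $(v,L^n)$ has type $P$ for some $v\in\mathcal F$ is at most
\[
\e^{-nD(P_L\|p_L)}\min\Big\{1,\ \e^{n(\RA-I_P(V;L))},\ c_n\e^{n(H_P(V|L)-\delta)}\Big\}.
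\]
There are polynomially many joint types, and the objective in \eqref{eq:F} is continuous on a compact set. Summing gives $\gamma(A,M_n)\le\e^{-nF(\RA,\delta)+o(n)}$.

\emph{Lower bound on $\gamma$.} Since $\delta<\delta_1$, some law on $\Omega$ has $H(V)>\delta$. Mixing a minimizer of \eqref{eq:F} with a little of this law shows that it suffices to treat a fixed $P$ with $H_P(V)>\delta$. Take joint types on $\Omega$ converging to $P$. Let $\T_{VL}$, $\T_V$ and $\T_L$ be the joint and marginal type classes. For large $n$, $0\notin\T_V$. Put
\[
\theta=\frac{|\T_V|}{|\X|^n},\qquad \kappa=\frac{|\T_{VL}|}{|\T_V||\T_L|}\doteq\e^{-nI_P(V;L)}.
\]
Choose $|\U|=\min\{(q^m-1)/(q-1),\lfloor M_n/(2\theta)\rfloor\}$. Then
\[
\nu:=\theta|\U|\doteq\e^{n\min\{\RA,\,H_P(V)-\delta\}}\to\infty .
\]
Let $N$ count the $u\in\U$ with $Au\in\T_V$. By Chebyshev's inequality, $\nu/2\le N\le2\nu\le M_n$ with high probability. We use these words $Au$ as the list.

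For $l\in\T_L$, let $N(l)$ count the $u\in\U$ with $(Au,l)\in\T_{VL}$. If $N(l)>0$, then $l$ exposes a word of the list. The average of $N(l)$ over $\T_L$ is exactly $N\kappa$. Pairwise independence gives $\E N(l)^2\le\nu\kappa+(\nu\kappa)^2$. So with high probability the average of $N(l)^2$ over $\T_L$ is at most $n$ times this bound. By the Cauchy--Schwarz inequality, the fraction of $l\in\T_L$ with $N(l)>0$ is then at least
\[
\frac{(\nu\kappa/2)^2}{n(\nu\kappa+(\nu\kappa)^2)}\ge\frac{\min\{1,\nu\kappa\}}{8n}.
\]
Multiplying by $p_L^n(\T_L)\doteq\e^{-nD(P_L\|p_L)}$ gives a lower bound on $\gamma(A,M_n)$ whose exponent is the objective of \eqref{eq:F} at $P$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:random} b)]
By continuity of $T$, there are $V\in L$ with $L\sim p_L$, and $\epsilon>0$, such that
\[
H(V|L)>\delta+3\epsilon,\qquad I(V;L)+4\epsilon<\RA .
\]
Let $\T$ be the set of nonzero $v$ with $p_V^n(v)\ge\e^{-n(H(V)+\epsilon)}$. Call $l$ good if, given $L^n=l$, the event
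\[
V^n\in\T,\qquad p_{V|L}^n(V^n|l)\le\e^{-n(H(V|L)-\epsilon)}
\]
has probability at least $1/2$. By the law of large numbers, $L^n$ is good with probability tending to one. A good $l$ exposes at least $\frac12\e^{n(H(V|L)-\epsilon)}$ elements of $\T$.

Choose $|\U|=\lceil|\X|^n\e^{-n(H(V|L)-2\epsilon)}\rceil$, which is possible for large $n$. List the words $Au\in\T$ with $u\in\U$. The expected size of the list is at most $2\e^{n(I(V;L)+3\epsilon)}$, so its size is at most $M_n$ with high probability. For a good $l$, the number of $u\in\U$ for which $Au$ is an exposed element of $\T$ has mean at least $\e^{n\epsilon}/2$ and variance at most its mean. It vanishes with probability at most $2\e^{-n\epsilon}$. Averaging over $l$ shows that $\gamma(A,M_n)\to1$ in probability. Theorem \ref{th:one} completes the proof.
\end{IEEEproof}

\subsection{Attacks on Arbitrary Affine Encoders}

The next lemma turns any rule for finding an exposed parity check into a short list, provided that the rule reveals little about $L^n$.

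\begin{lemma}\label{lem:cover}
Let $Y$ be a finite random variable jointly distributed with $L^n$. Let $v(Y)\in\C$ be exposed almost surely. For $M\ge2$,
\[
\gamma(A,M)\ge(1-\e^{-1})\Big(\Pr[v(Y)\neq0]-\frac{I(Y;L^n)+1}{\log M}\Big).
\]
Consequently, if $I(Y;L^n)\le n\tau$ and $\Pr[v(Y)=0]\to0$ along an infinite set of $n$, then $\{A_n\}$ is not secure under any $\RA>\tau$.
\end{lemma}

\begin{IEEEproof}
Let $\imath=\log(p(Y|L^n)/p(Y))$ and $s(l)=\Pr[v(Y)\ne0,\ \imath\le\log M\,|\,L^n=l]$. Draw $Y_1,\dots,Y_M$ independently from the marginal law of $Y$. Each $v(Y_j)$ is nonzero and exposed by $l$ with probability at least $s(l)/M$. So some $v(Y_j)$ has this property with probability at least $1-\e^{-s(l)}\ge(1-\e^{-1})s(l)$. Averaging over $l$ and fixing the best draw gives $\gamma(A,M)\ge(1-\e^{-1})\E s(L^n)$.

The negative part of $\imath$ has mean at most $\E\e^{-\imath}\le1$. Markov's inequality applied to the positive part gives $\Pr[\imath>\log M]\le(I(Y;L^n)+1)/\log M$. This proves the inequality. The last assertion follows from Theorem \ref{th:one}.
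\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:conv}]
Let $0<\RA<T(\delta)$, and choose $\delta'\in(0,\delta)$ with $\RA<T(\delta')$. With high probability the random matrix of Theorem \ref{th:random} for $\delta'$ has full column rank and exponentially small leakage. Its redundancy is then at most $\delta$ for large $n$. Hence $S(\delta)\ge T(\delta)$.

For the upper bound, let $r(A)\le\delta$, and take $V$ attaining $T(\delta+3\epsilon)$ for a small $\epsilon>0$. Generate $V^n$ from $L^n$ through $p_{V|L}$. Let $\Sigma=V^n+\C$ be its coset, which takes at most $\e^{n\delta}$ values. Let $\widehat V^n$ be a conditionally independent copy of $V^n$ given $(L^n,\Sigma)$. Put $Y=(V^n,\widehat V^n)$ and $v(Y)=V^n-\widehat V^n$. This word lies in $\C$, and it is exposed because each $L_t$ is a subspace. We have
\begin{align*}
I(Y;L^n)&=I(\Sigma;L^n)+H(V^n,\widehat V^n|\Sigma)-H(V^n,\widehat V^n|L^n,\Sigma)\\
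&\st{a}{\le}I(\Sigma;L^n)+2I(V^n;L^n|\Sigma)
\st{b}{\le}2I(V^n;L^n)=2nT(\delta+3\epsilon).
\end{align*}
Step (a) uses subadditivity of entropy and the conditional independence of the two copies. Step (b) holds because $\Sigma$ is a function of $V^n$. Moreover,
\[
\Pr[v(Y)=0]=\E\,\frac{p(V^n|L^n)}{p(\Sigma|L^n)},
\]
and the ratio never exceeds one. By the law of large numbers, its numerator is at most $\e^{-n(\delta+2\epsilon)}$ with probability tending to one. Its denominator is smaller than $\e^{-n(\delta+\epsilon)}$ with probability at most $\e^{-n\epsilon}$. Thus $\Pr[v(Y)=0]\to0$. Lemma \ref{lem:cover} gives $S(\delta)\le2T(\delta+3\epsilon)$, and we let $\epsilon\to0$.

For the erasure channel, fix $x$ with $\delta/(\alpha\log q)<x<1$. Form a set $Y$ by keeping each revealed position independently with probability $x$. Then $I(Y;L^n)=nt_\alpha(x)$. With probability tending to one, $|Y|$ exceeds the codimension of $\C$. In that case $Y$ contains the support of a nonzero word $v(Y)\in\C$. Otherwise put $v(Y)=0$. Lemma \ref{lem:cover} gives $S(\delta)\le t_\alpha(x)$, and we let $x$ decrease to $\delta/(\alpha\log q)$.
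\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
For the inner bound, choose $\delta<\delta_X$ with $\log|\X|-\delta\le R$ and $\RA<T(\delta)$. The random matrix of Theorem \ref{th:random} has rate above $H(X)$, so its average decoding error vanishes \cite{Cs}. With high probability it is therefore both reliable and secure.

For the outer bound, Fano's inequality shows that a reliable sequence has $\liminf\frac1n\log|\C|\ge H(X)$. Hence $R\ge H(X)$, and for every $\delta>\delta_X$ we have $r(A_n)\le\delta$ for large $n$. Apply Theorem \ref{th:conv} and let $\delta$ decrease to $\delta_X$.
\end{IEEEproof}

\subsection{Encoders with Large Minimum Distance}

\begin{lemma}\label{lem:dist}
Consider the erasure channel and let $0<x<1$. If $\C$ has minimum distance at least $\alpha xn$ for all large $n$, then $\gamma(A_n,M_n)$ vanishes exponentially for every $\RA<t_\alpha(x)$.
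\end{lemma}

\begin{IEEEproof}
Put $d=\lceil\alpha xn\rceil$ and fix $\alpha'\in(\alpha,1)$. More than $\alpha'n$ positions are revealed with exponentially small probability. Given that exactly $j\le\alpha'n$ positions are revealed, a fixed nonzero word is exposed with probability at most
\[
\binom jd\Big/\binom nd\le\e^{-n[h(\alpha x)-\alpha'h(\alpha x/\alpha')]+o(n)}.
\]
Apply the union bound to the list, and take $\alpha'$ close to $\alpha$.
\end{IEEEproof}

We use two published facts. Let $q=p^2$ with $p$ prime.
\begin{itemize}
\item For each prime $\ell\neq p$, the modular curve $X_0(\ell)$ over $\F$ has genus at most $(\ell+1)/12$ and at least $(p-1)(\ell+1)/12$ rational points \cite{TVZ}.
\item A curve of genus $\mathsf g$ with more than $n$ rational points yields, for $\mathsf g\le m\le n-\mathsf g$, an $[n,m]$ code with distance at least $n-m+1-\mathsf g$ and dual distance at least $m+1-\mathsf g$ \cite[Section 2.2]{St}.
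\end{itemize}
The ratio of consecutive primes tends to one. Such codes therefore exist for all large $n$, with $\mathsf g\le n/(\sqrt q-1)+o(n)$.

\begin{IEEEproof}[Proof of Theorem \ref{th:ag}]
Fix a small $\eta>0$ and choose $m$ with
\[
\frac mn\log q\to H(X)+\frac{\log q}{\sqrt q-1}+\log\frac q{q-1}+\eta .
\]
For small $\eta$ this limit is below $R$, and $\mathsf g\le m\le n-\mathsf g$ for large $n$. Let the columns of $A_0$ span the code just described. Put $A=\Lambda A_0$, where $\Lambda$ is diagonal with independent uniform nonzero entries. For every $\Lambda$, the code $\C$ has relative distance at least $(\delta_X-\epsilon_q-\eta)/\log q-o(1)$. For small $\eta$, security follows from Lemma \ref{lem:dist} and Theorem \ref{th:one}.

To prove reliability, fix $x^n\ne0$ with support of size $j$. The vector $x^n\Lambda$ is uniform over the $(q-1)^j$ vectors with this support. The words of the dual code that vanish off this support form a linear code. If it is nonzero, the Singleton bound shows that it has at most $q^{j-m+\mathsf g}$ words. Therefore
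\[
\Pr[x^nA=0]\le q^{\mathsf g-m}\Big(\frac q{q-1}\Big)^n\le\e^{-n(H(X)+\eta)+o(n)}.
\]
Decode within a typical set of at most $\e^{n(H(X)+\eta/2)}$ sequences. By the union bound, the error probability averaged over $\Lambda$ vanishes. Some choice of $\Lambda$ is thus reliable.

Now let $\delta_X=y\alpha\log q$. We have $\epsilon_q/\log q=O(q^{-1/2})$, so the first expansion follows from the bound just proved and Corollary \ref{cor}. The number $x=g_q(y\log q)$ solves $x\log(q-1)+h(x)=y\log q$. Hence $x=y-(h(y)+o(1))/\log q$, and Property \ref{pr} c) gives the second expansion.
\end{IEEEproof}

\subsection{Reduction to the Rate--Distance Problem}

For part a) of Theorem \ref{th:equiv}, it is not enough to know that an exposed word of weight $wn$ exists. Naming an arbitrary such word costs about $nw\log(1/w)$ nats, and we can afford only about $nw\log(1/\alpha)$. We will take the first word, in a fixed order, that lies in a sparse random subset of the revealed positions.

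Let $0<\beta<\alpha$. Let $J_t$ be Bernoulli$(\beta)$ and let $N_t$ be Bernoulli$((\alpha-\beta)/(1-\beta))$, all independent. Then $B_t=\max\{J_t,N_t\}$ is Bernoulli$(\alpha)$. Write $\mathcal J=\{t:J_t=1\}$.

\begin{lemma}\label{lem:first}
Let $w\le1/2$. Fix an ordered family of distinct subsets of $\{1,\dots,n\}$, each of size at most $wn$, whose last member is the empty set. Let $Y$ be the first member contained in $\mathcal J$. Then
\[
\frac1nI(Y;B^n)\le w\log\frac1\alpha+\frac{2\beta}{\alpha(1-\beta)^2}\,h(w).
\]
\end{lemma}

The proof is in Appendix \ref{app:first}.

\begin{IEEEproof}[Proof of Theorem \ref{th:equiv}]
Consider first the erasure channel, with $\delta<\alpha\log q$. The Singleton bound gives $d_q(\delta)<\alpha$. Taking for $\C$ a code of largest distance, Lemma \ref{lem:dist} gives
\begin{equation}\label{eq:low}
S(\delta)\ge t_\alpha(d_q(\delta)/\alpha).
\end{equation}
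If $d_q(\delta)>g_q(\delta)$, then $d_q(\delta)/\alpha>g_q(\delta/\alpha)$ for $\alpha$ near $1$. With Property \ref{pr} c), this proves b).

For a), put $\chi(\delta)=d_q(\delta)/g_q(\delta)\in[1,2]$. By \eqref{eq:t} and Property \ref{pr} c),
\begin{equation}\label{eq:asym}
T(\delta)\sim g_q(\delta)\log\frac1\alpha\sim\frac{\delta}{\log(1/\delta)}\log\frac1\alpha\qquad(\delta\to0).
\end{equation}
So \eqref{eq:low} and \eqref{eq:t} give $S(\delta)/T(\delta)\ge\chi(\delta)-o(1)$.

For the other direction, fix a small $\delta$ and put
\[
\beta=\frac1{\log^2(1/\delta)},\qquad\delta'=\frac{\delta}{\beta(1-\beta)^2},\qquad w=\beta\,d_q(\delta'),\qquad n'=\lfloor\beta(1-\beta)n\rfloor .
\]
Let $r(A_n)\le\delta$. The words of $\C$ supported in a given set of $n'$ positions form a code of length $n'$. Its codimension is at most $n\delta/\log q$, which is at most $n'\delta'/\log q$ for large $n$. As $n$ grows, $n'$ takes all large integer values. By the definition of $d_q$, there are thus infinitely many $n$ with
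\[
d_q(n',\delta')\le\frac{n'd_q(\delta')}{1-\beta}\le wn .
\]
For these $n$, every set of $n'$ positions contains the support of a nonzero word of $\C$ of weight at most $wn$.

Apply Lemma \ref{lem:first} to the family of these supports, followed by the empty set. Let $v(Y)$ be a word of $\C$ with support $Y$. It is exposed, and it is nonzero whenever $|\mathcal J|\ge n'$. The probability of that event tends to one. Lemma \ref{lem:cover} now gives
\[
S(\delta)\le w\log\frac1\alpha+\frac{2\beta}{\alpha(1-\beta)^2}\,h(w).
\]
As $\delta\to0$ we have $w\sim\chi(\delta')\,\delta/\log(1/\delta)$ and $h(w)=O(\delta)$. The last term is therefore $O(\delta/\log^2(1/\delta))$. With \eqref{eq:asym} we obtain
\[
\chi(\delta)-o(1)\le\frac{S(\delta)}{T(\delta)}\le\chi(\delta')+o(1).
\]
The map $\delta\mapsto\delta'$ is continuous, satisfies $\delta'\ge\delta$, and tends to zero with $\delta$. Every positive sequence tending to zero is thus eventually the image of another such sequence. Both identities in a) follow.

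For c), take a code $\C_0\subseteq\F^n$ attaining $d_q(n,\delta)$. Let $\C$ consist of all $v\in\X^n$ whose sequence of first coordinates lies in $\C_0$. Its redundancy is at most $\delta$. An exposed word has the form $v_t=a_t(1,\xi_t)$. If it is a nonzero word of $\C$, then $a^n$ is a nonzero word of $\C_0$, and $v$ prescribes $\xi_t$ wherever $a_t\ne0$. Each nonzero word of $\C$ is therefore exposed with probability at most $q^{-(b-1)d_q(n,\delta)}$. The union bound and Theorem \ref{th:one} give
\[
S(\delta)\ge(b-1)\,d_q(\delta)\log q .
\]
Conversely, let $r(A_n)\le\delta$ and $w>d_q(\delta)$. For each $\xi^n$, the set $\{a^n:(a_t(1,\xi_t))_t\in\C\}$ is a linear code in $\F^n$ of codimension at most $n\delta/\log q$. For infinitely many $n$, every such code has a nonzero word of weight at most $wn$. List all nonzero words of $\C$ with at most $wn$ nonzero symbols. This list has at most $2^nq^{bwn}$ members, and it always contains an exposed word. By Theorem \ref{th:one},
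\[
S(\delta)\le b\,d_q(\delta)\log q+\log2 .
\]
Dividing the two bounds by $b\log q$ proves c).
\end{IEEEproof}

\appendices
\section{Proof of Property \ref{pr}}\label{app:pr}

a) Taking $V$ uniform on $L$ shows that the constraint in \eqref{eq:T} is feasible for $\delta\le\delta_0$. As functions of $p_{V|L}$, the objective is convex and $H(V|L)$ is concave. Hence $T$ is convex. Monotonicity is clear.

b) Some law on $\Omega$ makes $V$ uniform on $\bigcup_{l\in\mathcal L}l$, so $F$ is finite. The minimum in \eqref{eq:F} is attained. It is zero exactly when some $P$ has $P_L=p_L$, $I_P(V;L)\le\RA$ and $H_P(V|L)\ge\delta$; the constraint $H_P(V)\ge\delta$ then holds automatically. This is the condition $\RA\ge T(\delta)$.

c) Put $x=\Pr[V\ne0|L=\F]$. Then $I(V;L)=t_\alpha(x)$ and $H(V|L)\le\alpha[h(x)+x\log(q-1)]$, with equality when the nonzero values are equally likely. Since $t_\alpha$ is increasing, the optimum is the smallest feasible $x$, namely $g_q(\delta/\alpha)$.

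d) Choose $c\ne0$ with $a:=\Pr[c\in L]>0$. When $c\in L$, let $V=c$ with probability $x$, and let $V=0$ in all other cases. Then $H(V|L)=ah(x)$ and $I(V;L)=t_a(x)=O(x)$. Take $x=g_2(\delta/a)$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:first}}\label{app:first}

Let $D_2(\cdot\|\cdot)$ denote binary relative entropy, and put $c=2\beta/(\alpha(1-\beta)^2)$. Fix $y$ with $\Pr[Y=y]>0$. The event $Y=y$ is the intersection of $\{y\subseteq\mathcal J\}$ with the event that no earlier member lies in $\mathcal J\cup y$. The latter is a decreasing event of $(J_t)_{t\notin y}$. Put $\beta_t=\Pr[J_t=1|J^{t-1},Y=y]$. Then $\beta_t=1$ for $t\in y$. For $t\notin y$, setting $J_t=1$ cannot make a decreasing event more likely, so Bayes' rule gives $\beta_t\le\beta$.

Put $\alpha_t=\Pr[B_t=1|J^{t-1},N^{t-1},Y=y]$. Since $N^n$ is independent of $(J^n,Y)$,
\[
\alpha-\alpha_t=\frac{1-\alpha}{1-\beta}\,(\beta-\beta_t).
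\]
For $t\in y$ we have $\alpha_t=1$ and $D_2(\alpha_t\|\alpha)=\log(1/\alpha)$. For $t\notin y$,
\[
D_2(\alpha_t\|\alpha)\st{a}{\le}\frac{(\alpha-\alpha_t)^2}{\alpha(1-\alpha)}\le\frac{(\beta-\beta_t)^2}{\alpha(1-\beta)^2}\st{b}{\le}c\,D_2(\beta_t\|\beta).
\]
Step (a) bounds relative entropy by the $\chi^2$-divergence. Step (b) holds because $\beta_t\le\beta$ and the second derivative of $D_2(\cdot\|\beta)$ is at least $1/\beta$ on $(0,\beta]$.

The sequence $B^{t-1}$ is a function of $(J^{t-1},N^{t-1})$. The chain rule and convexity of relative entropy therefore give
\[
D(p_{B^n|Y=y}\|p_{B^n})\le\sum_{t=1}^n\E[D_2(\alpha_t\|\alpha)\,|\,Y=y]\le|y|\log\frac1\alpha+c\,D(p_{J^n|Y=y}\|p_{J^n}).
\]
Averaging over $y$ yields $I(Y;B^n)\le wn\log(1/\alpha)+cH(Y)$. There are at most $\e^{nh(w)}$ sets of size at most $wn$, so $H(Y)\le nh(w)$. \hfill$\blacksquare$

\end{document}
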